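# Padé fits of log-normal arrivals in the $GI/MSP/1/\infty$ vacation queue: a sharp threshold and a wrong limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** To solve a queue with log-normal inter-arrival times by the roots method, one may replace the Laplace–Stieltjes transform (LST) by its $[n-1/n]$ Padé approximant, computed from the moments. We ask whether this yields a probability distribution at every order, and what happens as the order grows. There is a constant $\alpha_c\in(0.957,\,0.991)$ such that all these approximants are LSTs of probability distributions if and only if the shape parameter satisfies $\alpha\ge\alpha_c$. They are then hyper-exponential and converge to a distribution which has every log-normal moment but is not log-normal. For every $\alpha>0$, no sequence from the whole Padé table converges to the true LST on an interval of the positive axis. We apply these results to the queue with Markovian service process and single exponential vacations. For $\alpha\ge\alpha_c$ and sufficiently light traffic, each added phase increases the error in the dominant characteristic root. For $\alpha>\alpha_c$, the limiting root is correct at only finitely many loads, and as $\rho\uparrow1$ it is too small by $\exp\{-(1+o(1))\log^2(1-\rho)/(2\alpha^2)\}$.

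## 1 Introduction

The roots method is most convenient when the inter-arrival LST is rational, and other transforms are often replaced by Padé approximants. Harris and Marchal [10] proposed fitting distributions in this way. Abate and Whitt [1] studied the corresponding continued fractions, which behave particularly well for completely monotone densities. An approximant of a general LST need not be the LST of a distribution. Phase-type fits of arbitrarily many moments are available if one allows more phases, see Johnson and Taaffe [11].

Banik, Chaudhry and Avram [4] analyze the $PH/MSP/1/\infty$ queue with single exponential vacations. Their second example has log-normal arrivals with shape $\alpha=1.04$. The $[2/3]$ approximant turns out to have three negative poles, which they use as the eigenvalues of a phase-type fit, and they suggest raising the order for greater accuracy. The log-normal density is not even monotone, so it is natural to ask why the fit exists, whether it exists at every order, and whether raising the order helps.

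Stieltjes [17] showed that the log-normal distribution is not determined by its moments. Asmussen et al. [3] discuss the consequences for orthogonal expansions. The divergence of the Taylor series of the LST is also well known, and Miles [16] and Kuznetsov and Mohammadioroojeh [13] give approximations that avoid it. The Padé approximants, however, are governed by the moments *divided by $k!$*. The explicit Stieltjes–Wigert theory (see Christiansen [6]) does not cover that sequence. The classical description of the Padé table of an indeterminate Stieltjes series (see Wall [18]) presupposes the positivity that is in question. The general ratio test for positivity, $a_{k-1}a_{k+1}\ge4a_k^2$ (see Katkova and Vishnyakova [12]), applies only when $\alpha\ge\sqrt{\log8}\approx1.44$.

In this paper we show that positivity has a sharp threshold $\alpha_c<1$, so the example of [4] lies just above it (Theorem 4.2). We prove that the whole Padé table fails to recover the LST, on both sides of the threshold (Theorem 4.1). For $\alpha\ge\alpha_c$ we describe the limit of the fits, and for $\alpha>\alpha_c$ we find the exact order of its error near $s=0$. The number of completely monotone densities with the log-normal moments is zero, one or infinite according as $\alpha$ is below, at or above $\alpha_c$ (Theorem 4.4). Sections 5 and 6 give the consequences for the queue, and Section 7 returns to the example of [4].

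## 2 Description of the model

We consider a single-server, infinite-buffer queue with service in order of arrival. Arrivals, services and vacations are mutually independent.

**Arrivals.** Inter-arrival times are independent copies of $X/\lambda$, where $\log X$ is normal with mean $-\alpha^2/2$ and variance $\alpha^2>0$. Put
$$Q=e^{\alpha^2},\qquad f(s)=Ee^{-sX},\qquad a_k=\frac{EX^k}{k!}=\frac{Q^{k(k-1)/2}}{k!}.$$
The asymptotic series of $f$ at $0$ is $\sum a_k(-s)^k$. All negative moments of $X$ are finite, so
$$f(s)=O(s^{-k})\quad(s\to\infty)\quad\text{for every }k.\tag{1}$$

**Services.** Service follows an $m$-phase Markovian service process ($MSP$) $(\mathbf L_0,\mathbf L_1)$, with $\mathbf L_0+\mathbf L_1$ irreducible and fundamental rate $\mu^*>0$. The phase is frozen while no one is in service. We write $\mathbf L(z)=\mathbf L_0+z\mathbf L_1$ and assume $\rho=\lambda/\mu^*<1$.

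**Vacations.** Each time the system empties, the server takes one exponential vacation of rate $\gamma$.

**The fits.** The fit of order $n$ is the rational function $f_n=U_n/D_n$, with $\deg U_n\le n-1$, $\deg D_n\le n$ and $D_n(0)=1$, such that
$$f_n(s)=\sum_{k<2n}a_k(-s)^k+O(s^{2n}).$$
It is unique if it exists. The first fit, $f_1(s)=1/(1+s)$, gives Poisson arrivals, and [4] uses $f_3$. A subscript $n$ on a performance measure means that $f$ has been replaced by $f_n$.

## 3 The Hankel matrices of the moments and other related matrices

Let $\Lambda$ be the linear functional on polynomials with $\Lambda(x^k)=a_k$, and let
$$H_n^{(r)}(Q)=(a_{i+j+r})_{0\le i,j<n}.$$
We write $\succ0$ and $\succeq0$ for positive definiteness and semidefiniteness.

The Toeplitz matrix $T(Q)=(Q^{-(i-j)^2/2})$ is bounded on $\ell^2$. By Poisson summation its symbol is a periodized Gaussian, which is strictly positive. Hence, on any set of integer indices,
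$$T(Q)\succeq\theta(Q)I\quad\text{for some }\theta(Q)>0.\tag{2}$$

Consider any real sequence $(b_k)_{k\ge0}$ such that
$$b_k>0\ \text{ for large }k,\qquad b_{k-1}b_{k+1}/b_k^2\to Q\in(1,\infty),\tag{3}$$
and put $b_{-1}=0$. By changing finitely many terms we obtain a positive sequence $(\tilde b_k)_{k\ge-1}$ whose ratios $q_k=\tilde b_k^2/(\tilde b_{k-1}\tilde b_{k+1})$ are all at most some $q<1$. For $r\ge-1$ define
$$K^{(r)}_{ij}=b_{i+j+r}\big/\sqrt{\tilde b_{2i+r}\tilde b_{2j+r}},\qquad i,j\ge0.$$

**Lemma 3.1.** *We have $|K^{(r)}_{ij}|\le Cq^{(i-j)^2/2}$, with $C$ independent of $i,j,r$. The operator $K^{(r)}-T(Q)$ is compact, and its norm tends to $0$ as $r\to\infty$.*

**Proof:** For $d\ge0$,
$$\frac{\tilde b_l^2}{\tilde b_{l-d}\tilde b_{l+d}}=\prod_{|j|<d}q_{l+j}^{\,d-|j|}\le q^{d^2}.\tag{4}$$
This gives the bound. For fixed $d$ the product tends to $Q^{-d^2}$ as $l\to\infty$. Thus each diagonal of $K^{(r)}-T(Q)$ is a compact weighted shift whose norm tends to $0$ as $r\to\infty$. These norms have a summable bound in $d$, uniformly in $r$. ∎

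For $b_k=a_k$ and $r\ge0$, we write $K^{(r)}(Q)$ for the matrix with entries $a_{i+j+r}/\sqrt{a_{2i+r}a_{2j+r}}$. Lemma 3.1 applies to it when $Q>2$, because
$$q_k=\frac{a_k^2}{a_{k-1}a_{k+1}}=\frac{k+1}{kQ}\le\frac2Q,\qquad k\ge1.\tag{5}$$

**Lemma 3.2.** *Let $r\ge0$.*

*(a) If $H_n^{(r)}(Q)\succeq0$ and $Q'>Q$, then the leading $n\times n$ section of $K^{(r)}(Q')$ is $\succeq\theta(Q'/Q)I$. In particular, $H_n^{(r)}(Q')\succ0$.*

*(b) If $H_n^{(r)}(Q)\succ0$, then $H_n^{(r+1)}(Q)\succ0$.*

**Proof:** $K^{(r)}(Q')$ is the entrywise product of $T(Q'/Q)$ and $K^{(r)}(Q)$, and the latter has unit diagonal. So (a) follows from (2) and Schur's product theorem. For (b), apply the same theorem to $a_{k+1}=a_k\int_0^1(Qx)^k\,dx$. ∎

The next lemma is the classical link with Gaussian quadrature, in the form needed here.

**Lemma 3.3.** *Suppose $H_n^{(1)}\succ0$. Then $f_n$ exists if and only if $H_n^{(0)}$ is nonsingular. In that case there are distinct real $x_1,\dots,x_n$ and weights $w_j$ with $w_jx_j>0$ such that*
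$$f_n(s)=\sum_{j=1}^n\frac{w_j}{1+sx_j},\qquad \Lambda(p)=\sum_{j=1}^nw_jp(x_j)\quad(\deg p<2n).\tag{6}$$
*All the $x_j$ are positive if and only if $H_n^{(0)}\succ0$.*

**Proof:** Put $P_n(x)=x^nD_n(-1/x)$. The fit exists exactly when there is a monic $P_n$ of degree $n$ with $\Lambda(x^iP_n)=0$ for $i<n$. This holds if $H_n^{(0)}$ is nonsingular. Conversely, given $P_n$, let $\Gamma$ be the companion matrix of multiplication by $x$ modulo $P_n$. Then $H_n^{(1)}=H_n^{(0)}\Gamma$, so $H_n^{(0)}$ is nonsingular.

The matrix $\Gamma^{-1}=(H_n^{(1)})^{-1}H_n^{(0)}$ is similar to a symmetric matrix congruent to $H_n^{(0)}$. A diagonalizable companion matrix has simple eigenvalues. Hence the zeros $x_j$ of $P_n$ are real and simple, and they have the signs of the eigenvalues of $H_n^{(0)}$.

Let $\ell_j$ be the Lagrange polynomials at these zeros and put $w_j=\Lambda(\ell_j)$. Division by $P_n$ gives the second formula in (6), which implies the first. Finally, $w_jx_j=\Lambda(x\ell_j^2)>0$. ∎

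To prove positivity at all orders we use an alternating comparison. Its idea is that of Markov's theorem on determinants, see Gantmacher [8, Ch. XV] and, for totally positive matrices, Garloff [9].

**Lemma 3.4.** *Let $r\ge0$, and let $\nu$ be a measure on $(0,\infty)$ with infinite support and finite moments. If*
$$(-1)^{k-r}\Big(a_k-\int x^k\,d\nu\Big)\ge0\quad\text{for all }k\ge r,$$
*then $H_n^{(r)}\succ0$ for every $n$.*

**Proof:** The case $n=1$ is clear. Suppose $H_n^{(r)}\succ0$. Then $H_n^{(r+1)}\succ0$ by Lemma 3.2(b). Let $P$ be the monic polynomial of degree $n$ with $\Lambda(x^{r+i}P)=0$ for $i<n$. As in the last proof, its zeros are positive, so the coefficient of $x^k$ in $P^2$ has sign $(-1)^k$. Therefore
$$\det H_{n+1}^{(r)}\big/\det H_n^{(r)}=\Lambda(x^rP^2)\ge\int x^rP^2\,d\nu>0.\qquad∎$$

**Lemma 3.5.** *(a) $H_n^{(0)}(8/3)\succ0$ and $H_n^{(1)}(5/2)\succ0$ for every $n$.*

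*(b) $H_5^{(1)}(2)\succ0$ and $\det H_5^{(0)}(5/2)<0$.*

**Proof:** Appendix A gives explicit measures for Lemma 3.4, which prove (a), and the two finite computations for (b). ∎

## 4 Analysis of the Padé fits

### 4.1 The whole Padé table

For a formal series $F(z)=\sum b_kz^k$, the approximant $[N/M]$ is the rational function $U/D$ with $\deg U\le N$, $\deg D\le M$, $D\not\equiv0$ and $DF-U=O(z^{N+M+1})$. It always exists and is unique. For $b_k=a_k$, we have $f_n(s)=[n-1/n](-s)$ whenever the fit exists.

Conditions on $b_{k-1}b_{k+1}/b_k^2$ were used by Lubinsky [15] and by Levin and Lubinsky [14] for entire functions, where this ratio is less than one. The following theorem treats the divergent side and assumes no positivity of Hankel determinants.

**Theorem 4.1.** *Let $b_0=1$, assume (3), and consider a sequence of approximants with $N+M\to\infty$.*

*(a) If $N-M\to+\infty$, then $[N/M](z)\to\infty$ for every $z\neq0$.*

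*(b) If $N-M\to-\infty$, then $[N/M](z)\to0$ for every $z\ne0$.*

*(c) If $N-M$ is constant, then a subsequence of $[N/M](1/x)$ converges, outside a set of $x$ with no finite accumulation point, either to a function meromorphic in $x\in\mathbb C$ or to $\infty$.*

*In particular, take $b_k=a_k$ with any $\alpha>0$. For every such sequence and every $s_0>0$, the convergence $[N/M](-s)\to f(s)$ holds for at most finitely many $s\ge s_0$.*

**Proof:** First let $r=N-M\ge-1$. This part does not use $b_0=1$. Put $\sigma_j=\tilde b_{2j+r}^{1/2}$ and write
$$D(z)=\sum_{j=0}^Mu_j\sigma_j^{-1}z^{M-j},$$
where $u$ is a real unit vector in $\ell^2$ with $u_j=0$ for $j>M$. The Padé equations are $(K^{(r)}u)_i=0$ for $1\le i\le M$. Hence
$$\langle K^{(r)}u,u\rangle=u_0\,(K^{(r)}u)_0.\tag{7}$$
With $F_l(z)=\sum_{0\le k\le l}b_kz^k$, we also have
$$[N/M](z)=\frac{\sum_ju_j\sigma_j^{-1}z^{-j}F_{r+j}(z)}{\sum_ju_j\sigma_j^{-1}z^{-j}}.\tag{8}$$

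Let $r\to\infty$. By (2), (7) and Lemma 3.1, eventually $|(K^{(r)}u)_0|\ge\theta(Q)/2$. Since $b_l/b_{l+1}\to0$, we have $F_l(z)\sim b_lz^l$. So the numerator of (8) is $\sigma_0z^r\{(K^{(r)}u)_0+o(1)\}$. Since $\sigma_0/\sigma_j\le(b_r/b_{r+1})^j$, the denominator is $\sigma_0^{-1}\{u_0+o(1)\}$. Thus $|[N/M](z)|$ is eventually at least a positive multiple of $b_r|z|^r$, which proves (a).

Next fix $r\ge-1$, and pass to a subsequence along which $u$ converges weakly. Suppose the limit were zero. Then the right side of (7) would tend to $0$, while compactness of $K^{(r)}-T(Q)$ would give the left side a lower limit of at least $\theta(Q)$. So the limit is nonzero.

For $|x|\le R$ with $R\ge1$, inequality (4) gives
$$\sigma_j^{-1}\,|x^{r+j}F_{r+j}(1/x)|\le C\sigma_j^{-1}\tilde b_{r+j}R^{r+j}\le C\sigma_0q^{j^2/2}R^{r+j}.$$
Also $\sum_j\sigma_j^{-1}R^j<\infty$. With $z=1/x$, the denominator of (8) and $x^r$ times its numerator therefore converge locally uniformly to entire functions. The first limit is not identically zero. This proves (c) for $r\ge-1$.

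For the remaining cases write $1/F=\sum e_kz^k$. We check the familiar relation $e_k\sim-b_k$ (cf. Bender [5]). We have $e_k=-b_k-\sum_{j=1}^{k-1}b_je_{k-j}$. Log-convexity and the geometric growth of $\tilde b_k/\tilde b_{k-1}$ give
$$\sum_{j=1}^{k-1}\tilde b_j\tilde b_{k-j}\le k\tilde b_1\tilde b_{k-1}=o(\tilde b_k).$$
By induction $e_k=O(\tilde b_k)$, and then the recursion gives $e_k\sim-b_k$. Thus $-1/F$ satisfies (3). Since $[N/M]_F=-1/[M/N]_{-1/F}$, part (b) and the rest of (c) follow.

Finally, suppose $[N/M](-s)\to f(s)$ at infinitely many $s\ge s_0$. Pass to a subsequence falling under (a), (b) or (c). Since $0<f<\infty$, we must be in case (c), with a limit $G(s)$ that is meromorphic in $1/s$ and equals $f$ at infinitely many $s\ge s_0$. If these points have a finite accumulation point, then $G=f$ on $(0,\infty)$. So in all cases $G=f$ along a sequence tending to $\infty$. By (1), $G$ vanishes to infinite order at $\infty$. Hence $G\equiv0$, a contradiction. ∎

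### 4.2 The threshold

**Theorem 4.2.** *There is a constant $Q_c$ with $5/2<Q_c\le8/3$ such that, with $\alpha_c=\sqrt{\log Q_c}\in(0.957,0.991)$, the following are equivalent.*

*(i) $\alpha\ge\alpha_c$.*

*(ii) For every $n$, $f_n$ exists and is the LST of a hyper-exponential distribution with $n$ distinct rates.*

*(iii) For every $n$, $f_n$ exists and is the LST of a probability distribution on $[0,\infty)$.*

*Moreover, $Q_c$ is the limit of the nondecreasing sequence $(Q_n)_{n\ge2}$, where $Q_n$ is the largest real zero of the polynomial $\det H_n^{(0)}(Q)$.*

**Proof:** Let $n\ge2$. The set of $Q>1$ with $H_n^{(0)}(Q)\succeq0$ lies in $[2,\infty)$, because $\det H_2^{(0)}=Q/2-1$. It is closed and contains $8/3$. By Lemma 3.2(a) it is a half-line $[Q_n,\infty)$, and the matrix is definite exactly on $(Q_n,\infty)$. So $Q_n$ is the largest zero of the determinant. Clearly $Q_n\le Q_{n+1}$. With $Q_c=\lim Q_n$, Lemma 3.5 gives $5/2<Q_5\le Q_c\le8/3$.

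Let $Q\ge Q_c$. Every $H_n^{(0)}$ is semidefinite, so by Hamburger's theorem $(a_k)$ is the moment sequence of a measure on $\mathbb R$. If some $H_n^{(0)}$ were singular, this measure would have finite support and $a_k$ would grow at most exponentially. Hence every $H_n^{(0)}\succ0$, and (ii) follows from Lemmas 3.2(b) and 3.3. Obviously (ii) implies (iii).

Let $3/2<Q<Q_c$. There is an $n$ for which $H_n^{(1)}$ is positive definite and $H_n^{(0)}$ is not:

- For $3/2<Q\le2$ take $n=2$, since $\det H_2^{(1)}=Q^2(2Q-3)/12$.
- For $2\le Q\le5/2$ take $n=5$, by Lemmas 3.5(b) and 3.2(a).
- For $5/2\le Q<Q_c$ take any large $n$, by Lemmas 3.5(a) and 3.2(a).

By Lemma 3.3, $f_n$ then either does not exist or has a pole in $(0,\infty)$. So (iii) fails.

Finally let $1<Q\le3/2$. Direct calculation gives
$$f_2(s)=\frac{1+c_1s}{1+(1+c_1)s+c_2s^2},\qquad c_1=\frac{Q^3-6Q+6}{3(Q-2)},\quad c_2=\frac{Q^2(2Q-3)}{6(Q-2)}.$$
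Here $c_1<0$, since $Q^3-6Q+6\ge6-4\sqrt2>0$. Also $c_2>0$, except at $Q=3/2$, where $c_2=0$ and $c_1=-1/4$. In both cases $f_2(s)<0$ for large $s$, so (iii) fails. ∎

### 4.3 The limiting inter-arrival distribution

For $\alpha\ge\alpha_c$, let $\nu_n=\sum_jw_j\delta_{x_j}$ be the probability measure in (6). The fitted density and its value at the origin are
$$g_n(t)=\int x^{-1}e^{-t/x}\,\nu_n(dx),\qquad d_n=g_n(0)=\lim_{s\to\infty}sf_n(s).$$
Once positivity is known, the monotonicity below is the classical one for Stieltjes fractions [17].

**Theorem 4.3.** *Let $\alpha\ge\alpha_c$. All the $\nu_n$ are supported in one interval $[x_*,\infty)$ with $x_*>0$. They converge weakly to a probability measure $\nu_\infty$ with moments $a_k$, which consists of an infinite sequence of atoms tending to $\infty$. Define $f_\infty$, $g_\infty$ and $d_\infty$ from $\nu_\infty$ as for finite $n$. Then*
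$$f_1(s)<f_2(s)<\cdots\uparrow f_\infty(s)\quad(s>0),\qquad 1=d_1<d_2<\cdots\uparrow d_\infty<\infty.$$

**Proof:** Lemmas 3.5(a) and 3.2(a) give $K^{(1)}(Q)\succeq\theta(2Q/5)I$. Since $a_{2i+1}\ge a_{2i}$, every real polynomial $p=\sum c_ix^i$ satisfies
$$\Lambda(xp^2)\ge\theta(2Q/5)\sum c_i^2a_{2i}\ge x_*\Lambda(p^2),\qquad x_*=\theta(2Q/5)/\|K^{(0)}(Q)\|.$$
Taking $p=\ell_j$ shows that $x_j\ge x_*$.

The polynomial $U_{n+1}D_n-U_nD_{n+1}$ has degree at most $2n$ and is $O(s^{2n})$. Its coefficient of $s^{2n}$ is $a_{2n}-\int x^{2n}d\nu_n=\Lambda(P_n^2)>0$. Therefore
$$f_{n+1}(s)-f_n(s)=\frac{\Lambda(P_n^2)\,s^{2n}}{D_n(s)D_{n+1}(s)}>0.$$
Multiplying by $s$ and letting $s\to\infty$ gives $d_{n+1}>d_n$.

The $\nu_n$ have mean one and so are tight. Every limit point has the transform $\lim f_n$, which determines it. The $k$th moment of $\nu_n$ equals $a_k$ once $2n>k$, so all moments pass to the limit. So does the integral of $1/x$, which is bounded on $[x_*,\infty)$.

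By Theorem 4.1(c), the function $\int(x-y)^{-1}\nu_\infty(dy)=x^{-1}f_\infty(-1/x)$ extends meromorphically to $\mathbb C$. Hence $\nu_\infty$ consists of atoms with no finite accumulation point. The growth of $a_k$ shows that there are infinitely many. ∎

**Theorem 4.4.** *The number of completely monotone probability densities having the same moments as $X$ is zero if $\alpha<\alpha_c$, one if $\alpha=\alpha_c$, and infinite if $\alpha>\alpha_c$.*

**Proof:** By Bernstein's theorem, these densities correspond bijectively to the probability measures $\nu$ on $(0,\infty)$ with moments $a_k$, through $g(t)=\int x^{-1}e^{-t/x}\nu(dx)$. Such a measure makes every $H_n^{(0)}$ semidefinite, so it can exist only if $Q\ge Q_c$. Theorem 4.3 then supplies one.

Let $Q>Q_c$. Multiply a variable having the law $\nu_\infty$ for $Q_c$ by an independent mean-one log-normal variable with parameter $Q/Q_c$. The product has moments $a_k$ and a continuous law. Mixing this law with the discrete solution gives infinitely many solutions.

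Let $Q=Q_c$. By (4) and (5), $K^{(0)}(Q)$ is norm-continuous in $Q>2$. Thus the semidefinite operator $K^{(0)}(Q_c)$ is not invertible, since otherwise positivity would persist below $Q_c$. It is a compact perturbation of the invertible operator $T(Q_c)$, so it has a real null vector $u\ne0$ in $\ell^2$. The function
$$\Phi(x)=\sum_ju_jx^j/\sqrt{a_{2j}}$$
is entire and nonzero. For every measure $\nu$ on $\mathbb R$ with moments $a_k$, Fatou's lemma applied to the partial sums gives $\int\Phi^2d\nu=0$. So all such measures live on the zeros of $\Phi$. In an indeterminate Hamburger problem, every real point is an atom of some solution (Akhiezer [2, Ch. 2]). Hence this problem is determinate. ∎

### 4.4 The error of the limit

For $\alpha\ge\alpha_c$ and large $s$, we have $f_\infty(s)\sim d_\infty/s$, so $f_\infty>f$ by (1). Above the threshold the inequality is reversed near $0$. Let $\varepsilon(s)=\min_ka_ks^k$ be the smallest term of the divergent series.

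**Theorem 4.5.** *Let $\alpha>\alpha_c$. There are constants $c,C>0$ such that, for all sufficiently small $s>0$,*
$$c\,\varepsilon(s)\le f(s)-f_\infty(s)\le C\varepsilon(s).$$
*Moreover $\log\varepsilon(s)\sim-(\log s)^2/(2\alpha^2)$ as $s\downarrow0$.*

**Proof:** The ratios $\xi_k=a_{k+1}/a_k=Q^k/(k+1)$ increase. Let $k$ be the largest even integer with $\tau:=s\xi_k\le1$. Then
$$Q^{-2}<\tau\le1,\qquad Q^{-4}a_ks^k\le\varepsilon(s)\le a_ks^k,\qquad k\sim\alpha^{-2}\log(1/s).$$
This gives the last assertion. For the first, it suffices to show that $(f-f_\infty)/(a_ks^k)$ has a finite positive limit along every sequence $s\to0$ on which $\tau$ converges, say to $\tau_0$. Write $\Sigma(s)=\sum_{j<k}a_j(-s)^j$.

*The true transform.* Taylor's formula and the identity $E[X^ke^{-tX}]=EX^k\,f(Q^kt)$ give
$$\frac{f(s)-\Sigma(s)}{a_ks^k}=\int_0^1k(1-u)^{k-1}f\big(\tau(k+1)u\big)\,du\longrightarrow\int_0^\infty e^{-t}f(\tau_0t)\,dt=E\frac1{1+\tau_0X}.\tag{9}$$

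*The limit of the fits.* By (6), $f_n(s)$ is the maximum of $\Lambda(2p-(1+sx)p^2)$ over real polynomials of degree less than $n$. Hence $f_\infty(s)$ is the supremum over all real polynomials. Write
$$p(x)=\sum_{j<k/2}(-sx)^j+(-sx)^{k/2}v(x/\xi_k),$$
where $v$ ranges over the Laurent polynomials with exponents at least $-k/2$. Then
$$2p-(1+sx)p^2=\sum_{j<k}(-sx)^j+(sx)^k\{2v-(1+sx)v^2\}.$$
Define $\hat\Lambda(y^l)=\hat a_l=a_{k+l}/(a_k\xi_k^l)$ for $l\ge-k$. For $i,j\ge-k/2$ put
$$\sigma_i^2=\hat a_{2i}+\tau\hat a_{2i+1},\qquad B_{ij}=\frac{\hat a_{i+j}+\tau\hat a_{i+j+1}}{\sigma_i\sigma_j},\qquad\beta_i=\frac{\hat a_i}{\sigma_i}.$$
Lemma 3.2(a), applied with $r=0$ and $r=1$, gives $B\succeq\theta(Q/Q_c)I$. Consequently
$$\frac{f_\infty(s)-\Sigma(s)}{a_ks^k}=\sup_v\hat\Lambda\big(2v-(1+\tau y)v^2\big)=\langle B^{-1}\beta,\beta\rangle.\tag{10}$$

By (4), (5) and the Cauchy–Schwarz inequality,
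$$0<B_{ij}\le(2/Q)^{(i-j)^2/2},\qquad 0<\beta_i\le(2/Q)^{i^2/2}.$$
Also $\hat a_l\to Q^{l(l-1)/2}=EX^l$ for each $l\in\mathbb Z$. Extend $B$ by the identity and $\beta$ by zero to $\ell^2(\mathbb Z)$. Then $\beta$ converges in norm and $B$ converges strongly. The uniform lower bound makes $B^{-1}$ converge strongly to the inverse of the limit. Thus (10) tends to
$$\sup_vE\big[2v(X)-(1+\tau_0X)v(X)^2\big]=E\frac1{1+\tau_0X}-\Delta^2.\tag{11}$$
Here $v$ ranges over all Laurent polynomials, and $\Delta$ is their distance from $1/(1+\tau_0y)$ in $L^2\big((1+\tau_0y)P(X\in dy)\big)$.

The limit of $B$ is bounded below. So every function in the closure of the Laurent polynomials equals, almost everywhere, a series $\sum_{i\in\mathbb Z}u_iy^i/\sigma_i$ with $u\in\ell^2$. The limiting $\sigma_i$ are at least $Q^{i^2-i/2}$, so this series is holomorphic in $\mathbb C\setminus\{0\}$. But $1/(1+\tau_0y)$ has a pole at $-1/\tau_0$. Hence $\Delta>0$, and (9)–(11) give $(f-f_\infty)/(a_ks^k)\to\Delta^2>0$. ∎

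## 5 Performance measures

Let $W$ be the stationary waiting time before service, and let $S$ be a stationary service time. Light-traffic delay is known to depend on the inter-arrival distribution near zero, see Daley and Rolski [7]. Theorem 4.3 controls this dependence uniformly in the order of the fit.

**Theorem 5.1.** *Let $\alpha\ge\alpha_c$, and let $\lambda\downarrow0$ with the service process and $\gamma$ fixed. Then $EW=O(\lambda^k)$ for every $k$, whereas, uniformly in $1\le n\le\infty$,*
$$EW_n\sim\lambda\,d_n\Big(\frac{ES^2}2+\frac1{\gamma^2}\Big).$$
*In particular, $\inf_nEW_n/EW\to\infty$.*

**Proof:** Let $\varphi$ be $f$ or any $f_n$, and consider the corresponding queue. Give each customer an independent exponential time $V$, to be used as the vacation if that customer leaves the system empty. Let $Y=W+S$ be the customer's sojourn time. If the next customer arrives $t$ time units later, its waiting time is
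$$h(t)=\begin{cases}Y-t,&t\le Y,\\(Y+V-t)^+,&t>Y.\end{cases}$$
In particular $h(t)\le(W+S+V-t)^+$.

Let $Z_j$ be the sum, over the preceding $j$ customers, of $S+V$ minus the inter-arrival time. For small $\lambda$ we have $Z_j\to-\infty$, and iterating the last inequality in the stationary queue gives $W\le\sup_{j\ge0}Z_j$.

There are $\delta>0$ and $C<\infty$ such that $Ee^{\delta(S+V)}\le C$ from every initial service phase. Hence
$$E(e^{\delta W}-1)\le\sum_{j\ge1}Ee^{\delta Z_j}\le\sum_{j\ge1}\big(C\varphi(\delta/\lambda)\big)^j.\tag{12}$$
For $\varphi=f$ this is $O(\lambda^k)$ by (1). For $\varphi=f_n$ it is $O(\lambda)$ uniformly in $n$, because $f_n(s)\le d_\infty/s$.

The next inter-arrival time is independent of $(Y,V)$, so
$$EW_n=\lambda E\int_0^\infty h(t)g_n(\lambda t)\,dt.$$
By Theorem 4.3, $d_n(1-t/x_*)\le g_n(t)\le d_n$. Also $\int h=(Y^2+V^2)/2$ and $\int th(t)\,dt\le(Y+V)^3$. By (12), $EY^2\to ES^2$ and $E(Y+V)^3$ stays bounded, both uniformly in $n$. The result follows. ∎

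## 6 The dominant root in light and heavy traffic

The roots method uses the characteristic equation
$$\det[z\mathbf I_m-\mathbf S(z)]=0,\qquad \mathbf S(z)=Ee^{\mathbf L(z)X/\lambda}.\tag{13}$$
The one-root approximations of [4] are based on its root $\zeta$ of largest modulus in $|z|<1$. We first recall the scalar description of this root.

For $0\le z\le1$, let $-\kappa(z)$ be the largest real eigenvalue of $\mathbf L(z)$. By Perron–Frobenius theory, $\kappa$ is continuous on $[0,1]$, analytic on $(0,1]$ and positive on $[0,1)$, with $\kappa(1)=0$ and $\kappa'(1)=-\mu^*$. The function $-\kappa(e^{-t})$ is convex, being a limit of scaled cumulant generating functions of the service count.

For $\varphi=f$ or $\varphi=f_n$, put
$$\Psi(t)=t+\log\varphi\big(\kappa(e^{-t})/\lambda\big),\qquad t\ge0.$$
This function is convex, with $\Psi(0)=0$, $\Psi'(0)=1-1/\rho<0$ and $\Psi(\infty)=\infty$. So it has exactly one positive zero $t_*$, where it changes sign from negative to positive.

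For $0<z<1$, the positive eigenvector of $\mathbf L(z)$ shows that $\varphi(\kappa(z)/\lambda)$ is the Perron eigenvalue of $\mathbf S(z)$. Hence $e^{-t_*}$ solves (13). The Taylor coefficients of $\mathbf S$ are nonnegative, so every root with $0<|z|<1$ satisfies $|z|\le\varphi(\kappa(|z|)/\lambda)$, that is, $|z|\le e^{-t_*}$. Therefore
$$\zeta=e^{-t_*},\qquad\zeta=\varphi\big(\kappa(\zeta)/\lambda\big).\tag{14}$$

**Theorem 6.1.** *Let $\alpha\ge\alpha_c$ and fix the service process.*

*(a) At every load $0<\rho<1$, we have $\zeta_1<\zeta_2<\cdots\uparrow\zeta_\infty$.*

*(b) As $\lambda\downarrow0$, $\zeta=O(\lambda^k)$ for every $k$, while $\zeta_n\sim d_n\lambda/\kappa(0)$ for $1\le n\le\infty$. Hence, for all sufficiently small $\lambda$,*
$$\zeta<\zeta_1<\zeta_2<\cdots<\zeta_\infty.$$

*(c) If $\alpha>\alpha_c$, then $\zeta_\infty<\zeta$ for $\rho$ sufficiently close to $1$, and*
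$$\log(\zeta-\zeta_\infty)\sim-\frac{\log^2(1-\rho)}{2\alpha^2}\qquad(\rho\uparrow1).$$

*(d) If $\alpha>\alpha_c$, the set of loads at which $\zeta_\infty=\zeta$ is finite and nonempty.*

**Proof:** (a) By Theorem 4.3, $\Psi_n(t)$ increases strictly to $\Psi_\infty(t)$ for each $t>0$. So the positive zeros decrease strictly to the zero $t_\infty$ of $\Psi_\infty$.

(b) For fixed $t>0$, $\Psi(t)\to-\infty$ as $\lambda\downarrow0$, so each dominant root tends to $0$. Now use (14), together with (1) or with $f_n(s)\sim d_n/s$. The chain of inequalities follows from $\zeta<\zeta_1$ and (a).

(c) The transforms $f$ and $f_\infty$ have the same derivatives at $0$. Hence $\Psi$ and $\Psi_\infty$ have the same slope $1-1/\rho$ at $0$ and the same second derivative $\Psi''(0)\ge(Q-1)/\rho^2$. Their second and third derivatives are bounded on $[0,1]$, uniformly for $\rho$ near $1$. Thus $t_*$ and $t_\infty$ are both asymptotic to $2(1-\rho)/\Psi''(0)$, and $\Psi'\sim1-\rho$ between them. The mean value theorem gives
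$$t_\infty-t_*\sim\frac{\Psi(t_\infty)}{1-\rho}=\frac{\log f(s)-\log f_\infty(s)}{1-\rho},\qquad s=\kappa(\zeta_\infty)/\lambda.$$
Since $s/(1-\rho)$ has a finite positive limit, Theorem 4.5 gives (c).

(d) The function $f-f_\infty$ is analytic on $(0,\infty)$, positive near $0$ and negative near $\infty$. So it has finitely many zeros. If $\zeta=\zeta_\infty$, then $s=\kappa(\zeta)/\lambda$ is one of them, and it determines $\lambda=\kappa(f(s))/s$. The set is nonempty by (b), (c) and the continuity of both roots in $\lambda$. ∎

## 7 Numerical results and discussion

The log-normal example of [4] has $\alpha=1.04$, $\lambda=0.469635$ and $\gamma=1.7$. Since $1.04>\alpha_c$, all the results above apply. The probability that a vacation outlasts an inter-arrival time is $\omega=f(\gamma/\lambda)$. It is also the ratio of successive pre-arrival probabilities during a vacation.

Table 1 is an illustration and is not used in the proofs. The fits were computed by the quotient–difference algorithm, and the last row by quadrature.

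**Table 1:** Fitted and true values for $\alpha=1.04$.

| $n$ | $d_n$ | $f_n(1)$ | $\omega_n=f_n(3.6198)$ | $f_n(20)$ |
|---|---|---|---|---|
| 1 | 1.0000 | 0.5000 | 0.2165 | 0.0476 |
| 2 | 1.1072 | 0.5210 | 0.2332 | 0.0524 |
| 3 | 1.1283 | 0.5239 | 0.2362 | 0.0533 |
| 4 | 1.1341 | 0.5246 | 0.2369 | 0.0536 |
| 5 | 1.1360 | 0.5248 | 0.2372 | 0.0537 |
| 6 | 1.1366 | 0.5249 | 0.2373 | 0.0537 |
| log-normal | 0 | 0.5216 | 0.2047 | 0.0195 |

The entry $\omega_3$ agrees with the ratio $0.052291/0.221426$ in Table 2 of [4]. It exceeds the true value by about 15%. For this quantity Poisson arrivals are more accurate than the three-phase fit, and by Theorem 4.3 each further phase increases the error.

## 8 Conclusions and future scope

The Padé fits of a log-normal distribution are all probability distributions exactly when $\alpha\ge\alpha_c$. They then converge to an infinite mixture of exponentials that is not log-normal. In light traffic this limit has the wrong order of delay. For $\alpha>\alpha_c$, its dominant root in heavy traffic is inexact, though accurate beyond every power of $1-\rho$.

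We have not found a closed form for $\alpha_c$. We also leave open the sign of the heavy-traffic error at $\alpha=\alpha_c$, and whether infinitely many individual fits can be probability distributions for some $\alpha<\sqrt{\log(5/2)}$.

## Appendix A

**Proof of Lemma 3.5(b).** The normalized pivots $\det H_{n+1}^{(r)}/(a_{2n+r}\det H_n^{(r)})$ for $n=0,\dots,4$ are, to three decimals,
$$\begin{aligned}(r,Q)=(1,2):&\quad1,\ 0.250,\ 0.167,\ 0.157,\ 0.168;\\(r,Q)=(0,5/2):&\quad1,\ 0.200,\ 0.125,\ 0.065,\ -0.303.\end{aligned}$$

**Proof of Lemma 3.5(a).** We construct $\nu$ for Lemma 3.4 from a finite head and an infinite tail. The head is given below, and its decimals are exact.

| $(r,Q,c_0)$ | Head atoms (position; mass) |
|---|---|
| $(0,\ 8/3,\ 9)$ | $(0.8901;\ 0.9634)$, $(3.887;\ 0.036387)$, $(17.074;\ 6.862\times10^{-5})$, $(80.2;\ 5.739\times10^{-9})$ |
| $(1,\ 5/2,\ 8)$ | $(1.07;\ 0.844)$, $(5;\ 0.0118)$, $(23.3;\ 5.75\times10^{-6})$ |

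For each $c=c_0,c_0+2,\dots$, the tail has an atom at $y_c=\sqrt{a_{c+1}/a_{c-1}}$ with mass $0.48\,a_{c-1}y_c^{1-c}$.

Put $t(k)=a_k^{-1}\int x^kd\nu$. For $k\ge r$ we must show that $t(k)\le1$ when $k-r$ is even, and that $t(k)\ge1$ when $k-r$ is odd. The upper bounds also give finiteness of all moments.

Let $t_c(k)$ be the contribution of the atom $y_c$. With $q_k$ as in (5), we have $t_c(c\pm1)=0.48$ and $t_c(k-1)t_c(k+1)=q_kt_c(k)^2$. Hence
$$t_c(c\pm d)=0.48\,q_c^{(d-1)/2}\prod_{l=1}^{d-1}q_{c\pm l}^{\,d-l},\qquad d\ge0.\tag{15}$$

*The range $k\le c_0+1$.* All $q_l$ are less than $1$, and $q_l\le1/2$ for $l\ge4$. For $d=c-k\ge7$, the first five factors involving $q$ in (15) give $t_c(k)\le2^{-(9d-21)/2}$. These atoms contribute less than $10^{-6}$ in total. Summing the finitely many remaining terms gives the following values, each with error less than $2\times10^{-5}$. They satisfy the required inequalities.

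| $k$ | $t(k)$ for $r=0$ | $t(k)$ for $r=1$ |
|---|---|---|
| 0 | 0.99986 | |
| 1 | 1.00013 | 0.96221 |
| 2 | 0.99981 | 1.01153 |
| 3 | 1.00011 | 0.99141 |
| 4 | 0.99982 | 1.00179 |
| 5 | 1.00014 | 0.99684 |
| 6 | 0.99987 | 1.00313 |
| 7 | 1.00014 | 0.99443 |
| 8 | 0.98607 | 1.00449 |
| 9 | 1.00446 | 0.99743 |
| 10 | 0.98868 | |

*The range $k\ge c_0+2$, with $k-r$ odd.* Keep only the atoms $c=k-2,k,k+2$. The sequence $q_k$ is log-convex, so the arithmetic–geometric mean inequality gives
$$t(k)\ge0.48\big(q_k^{-1/2}+q_{k-1}q_{k-2}^{1/2}+q_{k+1}q_{k+2}^{1/2}\big)\ge0.48\big(q_k^{-1/2}+2q_k^{3/2}\big).$$
The minimum of $q^{-1/2}+2q^{3/2}$ over $q>0$ is $\frac43\,6^{1/4}$. Hence $t(k)\ge0.64\cdot6^{1/4}>1$.

*The range $k\ge c_0+3$, with $k-r$ even.* Every index occurring in (15) is now at least $8$, so every $q_l$ there is at most $0.45$. The tail contributes at most
$$0.96\sum_{d=1,3,5,\dots}0.45^{(d^2-1)/2}<0.9995.$$
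At $k=c_0+1$ the head contributes $0.01558\ldots$ for $r=0$ and $0.01998\ldots$ for $r=1$. From there on, $a_{k+1}/a_k$ exceeds $1653$ and $381$ respectively, which is more than $16$ times the largest head position. So for $k\ge c_0+3$ the head contributes less than $0.02/256<10^{-4}$, and $t(k)<1$. ∎

## References

1. J. Abate and W. Whitt, Computing Laplace transforms for numerical inversion via continued fractions, *INFORMS J. Comput.* 11 (1999), 394–405.
2. N. I. Akhiezer, *The Classical Moment Problem*, Oliver & Boyd, 1965.
3. S. Asmussen, P.-O. Goffard and P. J. Laub, Orthonormal polynomial expansions and lognormal sum densities, arXiv:1601.01763.
4. A. D. Banik, M. L. Chaudhry and F. Avram, Steady-state analysis of single exponential vacation in a $PH/MSP/1/\infty$ queue using roots, arXiv:1702.03444.
5. E. A. Bender, An asymptotic expansion for the coefficients of some formal power series, *J. London Math. Soc.* (2) 9 (1975), 451–458.
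6. J. S. Christiansen, The moment problem associated with the Stieltjes–Wigert polynomials, *J. Math. Anal. Appl.* 277 (2003), 218–245.
7. D. J. Daley and T. Rolski, Light traffic approximations in queues, *Math. Oper. Res.* 16 (1991), 57–71.
8. F. R. Gantmacher, *The Theory of Matrices*, Vol. 2, Chelsea, 1959.
9. J. Garloff, Criteria for sign regularity of sets of matrices, *Linear Algebra Appl.* 44 (1982), 153–160.
10. C. M. Harris and W. G. Marchal, Distribution estimation using Laplace transforms, *INFORMS J. Comput.* 10 (1998), 448–458.
11. M. A. Johnson and M. R. Taaffe, Matching moments to phase distributions: mixtures of Erlang distributions of common order, *Stochastic Models* 5 (1989), 711–743.
12. O. M. Katkova and A. M. Vishnyakova, On sufficient conditions for the total positivity and for the multiple positivity of matrices, *Linear Algebra Appl.* 416 (2006), 1083–1097.
13. A. Kuznetsov and A. Mohammadioroojeh, Approximating functions on $\mathbb R^+$ by exponential sums, arXiv:2508.19095.
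14. A. L. Levin and D. S. Lubinsky, Best rational approximations of entire functions whose Maclaurin series coefficients decrease rapidly and smoothly, *Trans. Amer. Math. Soc.* 293 (1986), 533–545.
15. D. S. Lubinsky, Padé tables of entire functions of very slow and smooth growth, *Constr. Approx.* 1 (1985), 349–358.
16. J. Miles, The Laplace transform of the lognormal distribution, arXiv:1803.05878.
17. T. J. Stieltjes, Recherches sur les fractions continues, *Ann. Fac. Sci. Toulouse* 8 (1894), J1–J122.
18. H. S. Wall, On the relationship among the diagonal files of a Padé table, *Bull. Amer. Math. Soc.* 38 (1932), 752–760.
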